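# PAC Exploration Without a Bound on the Value Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Pazis, Parr, and How used the median of means to weaken the dependence of PAC exploration on the range of the value function. We remove that dependence. Our algorithm receives no bound on rewards or values, and no such bound appears in its cost of exploration, even inside a logarithm. The range is replaced by the suboptimality of an arbitrary baseline policy, which is never larger and can be arbitrarily smaller. The variance of the Bellman operator is replaced by a tail functional that is finite whenever rewards have a mean. The guarantee is invariant under potential-based reward shaping. A lower bound matches it, up to logarithmic factors, under every moment condition of order $p\in(1,2]$.

## 1 Introduction

PAC exploration bounds usually start from a known bound $Q_{\max}$ on the value function. With $S$ states, $A$ actions and horizon $H=1/(1-\gamma)$, the main theorem of Pazis, Parr, and How [1] bounds the total cost of exploration at accuracy $\epsilon$ by

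$$\tilde O\left(SAH\left(Q_{\max}+\frac{H\sigma^2}{\epsilon}\right)\right).\tag{1}$$

Here $\sigma^2$ bounds the variance of the Bellman operator at every value function their algorithm, Median-PAC, produces.

Both parameters can be huge in an easy problem. Consider an agent that is rewarded with its cash flow and often trades expensive goods at a fair price. Its rewards and values swing widely, although little depends on its decisions. Formally, adding $\gamma f(s')-f(s)$ to every reward changes no policy's suboptimality [2], but it can make $Q_{\max}$ and $\sigma$ arbitrarily large.

We present Anchored Median-PAC, whose total cost of exploration is

$$\tilde O\left(SAH\left(G+\left(\frac{\mathbb V_p}{\epsilon}\right)^{1/(p-1)}\right)\right),\qquad 1<p\le2.\tag{2}$$

The quantity $G\le Q_{\max}$ is the most that can be lost by taking one action and then following a baseline policy. The quantity $\mathbb V_p$ is the discounted sum of the $p$-th moments of the Bellman noise at the optimal value function. Neither depends on $f$, and the learner is not told $f$. If that noise has variance at most $\sigma^2$, then $\mathbb V_2\le H\sigma^2$ and (2) implies (1). We also prove that (2) is optimal up to logarithmic factors.

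There are two obstacles. Without $Q_{\max}$ there is no optimistic initial value, so the algorithm must learn one for each state, along a single trajectory. In addition, the value function depends on the samples used to back it up, and the usual remedy for this costs a factor of $S$. We avoid that factor by keeping two copies of every batch of samples and choosing between them at random.

## 2 Background, notation, and definitions

We consider an MDP with $S$ states, $A$ actions and discount factor $\gamma\in[0,1)$. Each state-action $x=(s,a)$ has an unknown joint law $P_x$ for the reward and next state $(r,s')$. We assume only that $\mathbb E|r|<\infty$. We write $P_xf$ for the expectation of $f(s')$. The symbols $V^\pi,Q^\pi,V^*,Q^*$ have their usual meanings, and $\pi^*$ is a deterministic optimal policy.

The **gap** of $x$ and the **Bellman noise** of a sample from $x$ are

$$\Delta(x)=V^*(s)-Q^*(x),\qquad Z=r+\gamma V^*(s')-Q^*(x).$$

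The noise has mean zero. Along any trajectory, with $x_t=(s_t,a_t)$,

$$\sum_{i<\ell}\gamma^ir_{t+i}+\gamma^\ell V^*(s_{t+\ell})=V^*(s_t)+\sum_{i<\ell}\gamma^i\big(Z_{t+i}-\Delta(x_{t+i})\big).\tag{3}$$

Let $\mathcal F_t$ be the history through $x_t$, including the learner's coin tosses so far, and let $\mathbb E_t$ be expectation given $\mathcal F_t$. The learner's non-stationary policy $\tilde\pi$ has value $V^{\tilde\pi}(s_t)=\mathbb E_t\sum_i\gamma^ir_{t+i}$. By (3),

$$g_t:=V^*(s_t)-V^{\tilde\pi}(s_t)=\mathbb E_t\sum_{i\ge0}\gamma^i\Delta(x_{t+i}).\tag{4}$$

**Definition 2.1** ([1, 3]). *The **total cost of exploration** at accuracy $\epsilon$ is $\mathrm{TCE}(\epsilon)=\sum_{t\ge0}(g_t-\epsilon)_+$.*

At most $\mathrm{TCE}(\epsilon)/\epsilon$ steps have $g_t>2\epsilon$.

## 3 The median of means without a variance

For a scale $\kappa>0$, define

$$\varphi_\kappa(z)=\min\{z^2/\kappa,\ |z|\}.$$

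This is at most $|z|^p/\kappa^{p-1}$ for every $p\in[1,2]$. The following standard truncation estimate takes the place of Cantelli's inequality.

**Lemma 3.1.** *Let $Z_1,\dots,Z_n$ be martingale differences, let $w_i\in[0,1]$ be predictable, and let $v=\mathbb E\sum_iw_i\varphi_\kappa(Z_i)$. Then*

$$\mathbb E\Big|\sum_iw_iZ_i\Big|\le\sqrt{\kappa v}+2v\le\kappa/4+3v.$$

*Proof.* Split $Z_i$ into $Z_i1\{|Z_i|\le\kappa\}$ and $Z_i1\{|Z_i|>\kappa\}$, and center each part conditionally on the past. The first weighted sum has second moment at most $\kappa v$. The second has first absolute moment at most $2v$. □

Hence, with constant probability, an average of $n$ independent copies of a centered $Z$ has magnitude $O(\kappa/n+\mathbb E\varphi_\kappa(Z))$. The median of $k$ such averages obeys the same bound except with probability $e^{-\Omega(k)}$. Only the first term depends on $n$, and only the second depends on the distribution. We use the first as the exploration bonus and let the second determine the accuracy.

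## 4 Anchored median PAC exploration

The user supplies four inputs:

- A **scale** $\kappa>0$. Raising it buys accuracy with more exploration.
- A **tolerance** $\epsilon_a\in(0,\kappa]$.
- A failure probability $\delta\in(0,1)$.
- A deterministic stationary **baseline** $\pi_0$. Any policy is allowed, such as always taking the first action.

Put $L=\ln\frac{3SAH\kappa}{\epsilon_a\delta}$, and let $N=2^J$ be the least power of two with $N\ge SAHL^2\kappa/\epsilon_a$. Define

$$M=SA(J+1),\quad \zeta=\frac{\delta\epsilon_a}{18M^2H\kappa},\quad T_0=\Big\lceil H\ln\frac{3SH}{\zeta}\Big\rceil,\quad \lambda=128\kappa,\quad \eta=\frac\kappa N.$$

Let $k$ be the least odd integer with $k\ge32\ln(1/\zeta)$. Then $J=O(L)$, $L\le\ln(1/\zeta)\le k=O(L)$, and $T_0=O(HL)$.

Each state-action fills **levels** $j=0,\dots,J$ in order, using new samples for each level. Level $j$ consists of two **copies**, and each copy consists of $k$ **groups** of $n=2^j$ samples. The highest completed level is **active**.

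---

**Algorithm 1** Anchored Median-PAC

Start with an empty set $\mathcal K$ of anchored states. Throughout the run, remember the first transition $(r_s,s'_s)$ observed out of each state $s$. Repeat the following from the current state $s$.

1. **Probe**, if $s\notin\mathcal K$.
   - Follow $\pi_0$ for $\ell$ steps, where $\ell\ge T_0$ is minimal such that the state $\bar s$ reached was also visited at an earlier time.
   - Solve $\Phi(u)=r_u+\gamma\Phi(s'_u)$ over all visited states $u$.
   - Record for $s$ the discounted reward of the $\ell$ steps plus $\gamma^\ell\Phi(\bar s)$.
   - If $s$ now has $k$ records, let $\hat v$ be their median. Set the **anchor** $U(s)=\kappa\lceil\hat v/\kappa\rceil+18\kappa$, add $s$ to $\mathcal K$, and replan.
2. **Greedy step**, if $s\in\mathcal K$.
   - Take an action $a$ maximizing $\tilde Q(s,a)$.
   - Store the sample unless $(s,a)$ has completed level $J$. If it completes a level, replan.

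**Replan.** For every active level, select one copy by a fresh fair coin. Set $\tilde Q(s,a)=U(s)$ for all $s\in\mathcal K$ and all $a$. Iterate $\tilde Q\leftarrow\tilde B\tilde Q$ until nothing changes.

---

It remains to define $\tilde B$. The **grid** of $s\in\mathcal K$ is $\{U(s)-i\eta:0\le i\le128N\}$, with lowest point $U(s)-\lambda$. Let $\Pi_s(y)$ be the least grid point that is at least $\min\{y,U(s)\}$. Given $Q$, a sample $(r,s')$ from $(s,a)$ has **target**

$$y=\begin{cases}r+\gamma\max_{a'}Q(s',a'),&s'\in\mathcal K,\\ U(s),&s'\notin\mathcal K.\end{cases}$$

If $(s,a)$ has no active level, set $\tilde BQ(s,a)=U(s)$. Otherwise let $\bar y_1,\dots,\bar y_k$ be the average targets of the groups in the selected copy, and set

$$\tilde BQ(s,a)=\Pi_s\Big(\operatorname{median}\{\bar y_1,\dots,\bar y_k\}+\frac{4\lambda}{n}\Big).$$

Three design choices deserve comment.

1. A plain rollout would need length $H\ln(Q_{\max}/\kappa)$ to estimate a value. The terminal term $\Phi$ removes this logarithm, because its error involves only gaps and Bellman noise.
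2. An unanchored state has no known upper bound on its value. A sample that lands there uses the anchor of the state it left.
3. The coins are tossed again at every replanning. This limits the total amount by which $\tilde Q$ can overfit the samples, even though those samples steered the exploration.

## 5 Analysis

**Definition 5.1.** *The **baseline gap** is $G=\max_{s,a}\big(V^*(s)-Q^{\pi_0}(s,a)\big)$. With $\psi(x)=\mathbb E_{P_x}\varphi_\kappa(Z)$, define*

$$\Psi_\kappa=\sup_{\pi,s}\mathbb E^\pi_s\sum_{t\ge0}\gamma^t\psi(x_t),\qquad \mathbb V_p=\sup_{\pi,s}\mathbb E^\pi_s\sum_{t\ge0}\gamma^t|Z_t|^p,$$

*where $\pi$ ranges over all policies.*

If all values lie in $[0,Q_{\max}]$, as in [1], then $G\le Q_{\max}$ for every baseline. The quantity $\Psi_\kappa$ is always finite, and it tends to zero as $\kappa\to\infty$ by dominated convergence.

We count one unit of space per real number and one unit of time per arithmetic operation.

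**Lemma 5.2.** *Algorithm 1 uses $O(SAkN)$ space.*

*Proof.* Each state-action stores at most $4kN$ samples, and this dominates the remaining storage. □

**Lemma 5.3.** *Algorithm 1 performs $O(S^2A^2kN^2)$ operations per step.*

The proof is in the appendix. The main theorem separates three errors: $\Psi_\kappa$ is noise that the bonus does not cover, $\epsilon_a$ is the chosen tolerance, and $\epsilon_e(t)$ is the transient price of learning.

**Theorem 5.4.** *There is an absolute constant $C\ge1$ with the following property. For every MDP with integrable rewards, if $\kappa\ge\max\{G,\Psi_\kappa\}$, then with probability at least $1-\delta$ Algorithm 1 satisfies, for all $t$,*

$$V^*(s_t)-V^{\tilde\pi}(s_t)\le C(\Psi_\kappa+\epsilon_a)+\epsilon_e(t),$$

*where $\epsilon_e(t)\ge0$ and*

$$\sum_{t=0}^\infty\epsilon_e(t)\le C\,SAH\kappa L^4.$$

*Proof sketch.* The full proof is in the appendix. Probes place every anchor within $O(\kappa)$ of $V^*$, so value errors are $O(\kappa)$ however large the values are. The median of means keeps $\tilde Q$ optimistic up to $O(\Psi_\kappa)$. An entropy argument shows that the random choice of copies limits the overfitting, summed over all levels, to $\tilde O(SA)$. An exponential transform of the value error then telescopes along the trajectory. □

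**Corollary 5.5.** *Let $p\in(1,2]$, and suppose bounds $G\le\bar G$ and $\mathbb V_p\le v$ are given. For $0<\epsilon\le\bar G$, Algorithm 1 can be tuned so that, with probability at least $1-\delta$,*

$$\mathrm{TCE}(\epsilon)\le C\,SAH\Big(\bar G+(2Cv/\epsilon)^{1/(p-1)}\Big)L^4.$$

*Proof.* Take $\kappa=\bar G+(2Cv/\epsilon)^{1/(p-1)}$ and $\epsilon_a=\epsilon/(2C)$. Then $\Psi_\kappa\le v/\kappa^{p-1}\le\epsilon/(2C)\le\kappa$. □

This is (2), with constants depending on $p$. For $\epsilon\ge\bar G$, following the baseline has zero cost.

The $\sigma$ of (1) refers to the iterates of Median-PAC, whereas $\mathbb V_p$ is a property of the MDP. The comparison $\mathbb V_2\le H\sigma^2$ applies when $\sigma$ also bounds the noise at $V^*$. Our gain is statistical: the space and time bounds are polynomial but larger than those of [1].

### 5.1 Using the algorithm when the tails are not known

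Algorithm 1 takes neither $p$ nor $\mathbb V_p$ as input. A user can choose the largest $\kappa$ whose cost in Theorem 5.4 is affordable. Provided $\kappa\ge\max\{G,\Psi_\kappa\}$, this one run attains accuracy

$$C\Big(\epsilon_a+\inf_{1<p\le2}\mathbb V_p/\kappa^{p-1}\Big).$$

Even if every $\mathbb V_p$ is infinite, any positive accuracy is attained at finite cost for large enough $\kappa$ and small enough $\epsilon_a$. We make no claim when $\kappa<G$.

### 5.2 A matching lower bound

**Theorem 5.6.** *Let $S,A\ge2$, $H\ge4$, $p\in(1,2]$, $v\ge0$ and $0<\epsilon\le\bar G/320$. For every algorithm and baseline there is an MDP with $G\le\bar G$ and $\max_x\mathbb E_{P_x}|Z|^p\le v/H$, hence $\mathbb V_p\le v$, on which*

$$\mathrm{TCE}(\epsilon)\ge\frac{SAH}{5120}\max\Big\{\frac{\bar G}{2},\Big(\frac{v}{320\epsilon}\Big)^{1/(p-1)}\Big\}$$

*with probability at least $1/160$.*

The proof is in the appendix. Both terms of (2) are therefore necessary over this class, and the first is necessary even without Bellman noise. Whether $G$ can be replaced by the still smaller $\max_x\Delta(x)$ remains open.

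## 6 Examples

**Large values with small stakes.** Take any MDP with bounded rewards, and append to its state a fair bit that is redrawn at every step. Let $f$ be $K$ times that bit, and add $\gamma f(s')-f(s)$ to the rewards. The range of $V^*$ is now at least $K$. Median-PAC starts from a constant value function, so its $\sigma$ is at least $\gamma K/2$, and (1) grows like $K^2$.

Every $V^\pi(s)$ and $Q^\pi(s,a)$ has simply decreased by $f(s)$. So $G$, $Z$ and $\Psi_\kappa$ are unchanged, and Algorithm 1 has the same inputs and the same guarantee for every $K$.

**Bounded means with heavy tails.** Suppose mean rewards lie in $[0,1]$ and $\mathbb E|r-\mathbb Er|^p\le\sigma_r^p$. Then $G\le H$. Since $0\le\gamma P_xV^*\le V^*(s)\le H$,

$$\operatorname{Var}_{P_x}(\gamma V^*)\le\gamma P_x\big[(V^*)^2\big]-V^*(s)^2+2H\big(V^*(s)-\gamma P_xV^*\big).$$

Under any policy, the expected discounted sum of the right side telescopes to $2HV^*(s_0)-V^*(s_0)^2\le H^2$. Using $\varphi_\kappa(y+z)\le4\varphi_\kappa(y)+4\varphi_\kappa(z)$, we obtain

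$$\Psi_\kappa\le4H^2/\kappa+4H\sigma_r^p/\kappa^{p-1}.$$

For every $\epsilon\le H$, Theorem 5.4 therefore bounds the number of $\epsilon$-suboptimal steps by

$$\tilde O\Big(SA\big(H^3/\epsilon^2+(\sigma_rH/\epsilon)^{p/(p-1)}\big)\Big).$$

The first term is the order of the lower bound for bounded rewards [4], so dispensing with the range costs only logarithms in the classical setting.

## 7 Related work

The closest work is [1], from which we take median-of-means backups and fresh batches of doubling size. We use none of its lemmas. Its Lemma 9.6 applies a bound for a fixed value function to value functions computed from the same samples. Lemmas A.3 and A.4 below address that dependence.

For bounded rewards, Lattimore and Hutter [4] obtain $\tilde O(SAH^3/\epsilon^2)$ suboptimal steps when each action has at most two successors. Zhang, Zhou, and Ji [5] obtain that rate for general transitions at high accuracy, and Ma and Lee [6] report a nearly minimax bound for a Bayesian method. Zamir, Zurek, and Chen [7] prove variance-dependent regret bounds whose additive term is, in the worst case, $S^2A$ times a known bound on the span of $V^*$.

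For heavy tails, the bandit theory is due to Bubeck, Cesa-Bianchi, and Lugosi [8], whose rare-prize construction underlies our lower bound. The regret bounds of Zhuang and Sui [9] scale with the range of the mean rewards. Cassel and Rosenberg [10] use a quantile of means in episodic MDPs. They allow finite-variance losses, but assume bounded values and have an additive $S^2A$ term.

Shaping invariance of policies is due to Ng, Harada, and Russell [2]. Dai and Walter [11] show that shaping can change the complexity parameter in regret bounds. We know of no earlier PAC exploration bound for general tabular MDPs that is free of the range of both rewards and values.

Our proof borrows several devices. Freezing one value to decouple a batch follows Agarwal, Kakade, and Yang [12]. The union bound over update schedules follows Zhang, Chen, Lee, and Du [13], who rely on the layered structure of episodic MDPs. Paired samples selected by random bits appear in Steinke and Zakynthinou [14], and revealing a random subset of coordinates is familiar from Shearer's inequality and correlation rounding. The exponential transform comes from risk-sensitive control. To our knowledge, the anchoring procedure and Lemma A.3 are new.

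## References

[1] J. Pazis, R. Parr, J. P. How. Improving PAC exploration using the median of means. NIPS, 2016.

[2] A. Ng, D. Harada, S. Russell. Policy invariance under reward transformations. ICML, 1999.

[3] J. Pazis, R. Parr. Efficient PAC-optimal exploration in concurrent, continuous state MDPs with delayed updates. AAAI, 2016.

[4] T. Lattimore, M. Hutter. PAC bounds for discounted MDPs. arXiv:1202.3890.

[5] Z. Zhang, Y. Zhou, X. Ji. Model-free reinforcement learning: from clipped pseudo-regret to sample complexity. arXiv:2006.03864.

[6] J. Ma, W. S. Lee. EUBRL: Epistemic uncertainty directed Bayesian reinforcement learning. arXiv:2512.15405.

[7] G. Zamir, M. Zurek, Y. Chen. Optimal variance-dependent regret bounds for infinite-horizon MDPs. arXiv:2603.23926.

[8] S. Bubeck, N. Cesa-Bianchi, G. Lugosi. Bandits with heavy tail. arXiv:1209.1727.

[9] V. Zhuang, Y. Sui. No-regret reinforcement learning with heavy-tailed rewards. arXiv:2102.12769.

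[10] A. Cassel, A. Rosenberg. Quantile of means: a bonus-free ensemble method for minimax optimal reinforcement learning. arXiv:2606.20107.

[11] F. Dai, M. Walter. Maximum expected hitting cost of a Markov decision process and informativeness of rewards. arXiv:1907.02114.

[12] A. Agarwal, S. Kakade, L. Yang. Model-based reinforcement learning with a generative model is minimax optimal. COLT, 2020.

[13] Z. Zhang, Y. Chen, J. Lee, S. Du. Settling the sample complexity of online reinforcement learning. COLT, 2024.

[14] T. Steinke, L. Zakynthinou. Reasoning about generalization via conditional mutual information. COLT, 2020.

## Appendix A: Analysis

Until the proof of Theorem 5.6, write $\Psi=\Psi_\kappa$ and assume $\kappa\ge\max\{G,\Psi\}$. Then $\Delta$, $\psi$ and $V^*-V^{\pi_0}$ all take values in $[0,\kappa]$. The constants $C_1,C_2$ are absolute.

A **batch** is a pair $b=(x,j)$ of a state-action and a level, so there are $M$ batches. We may draw the copies $X_{b,0},X_{b,1}$ of every batch in advance and reveal their samples as greedy steps need them. Call this table $X$. All other transitions use independent randomness.

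Each replanning starts an **epoch**. There are at most $M+S\le2M$ epochs. Epoch $m$ has an independent uniform coin vector $\omega^m\in\{0,1\}^M$, of which the algorithm reads the active coordinates.

The operator $\tilde B$ is monotone on the finite lattice of grid-valued functions. Iteration from the top is therefore decreasing and stops at a fixed point $\tilde Q$. By induction on the iterations, for every grid-valued $Q$,

$$Q\le\tilde BQ\quad\Longrightarrow\quad Q\le\tilde Q.\tag{5}$$

For $s\in\mathcal K$, put $D(s)=\max_a\tilde Q(s,a)-V^*(s)$. Define

$$\xi(s)=\begin{cases}\gamma D(s),&s\in\mathcal K,\\ \lambda,&s\notin\mathcal K,\end{cases}\qquad \langle f\rangle_x=\lambda\ln P_xe^{f/\lambda}.$$

Write $\operatorname{avg}$ for the average over a group of $n$ samples from $x$. For any fixed $f$, independence gives

$$\mathbb E\exp\Big(\frac n\lambda\big(\operatorname{avg}f(s')-\langle f\rangle_x\big)\Big)=1.\tag{6}$$

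Call an anchor **valid** if $\kappa\le U(s)-V^*(s)\le36\kappa$. When all anchors are valid, $-\lambda\le D\le36\kappa$ and $|\xi|\le\lambda$.

**Lemma A.1.** *There are at most $Sk$ probes, containing at most $SkT_0+S$ steps in total. With probability at least $1-(S+1)\zeta$, all anchors are valid.*

*Proof.* Each state starts at most $k$ probes. Every step of a probe beyond its first $T_0$ is taken from a state being visited for the first time. This gives the counts.

When a probe ends, every visited state has been left at least once, and its first successor has been visited. So the equations for $\Phi$ have a unique solution. Let $Y_s$ be the value of $Z-\Delta$ on the first transition out of $s$, or zero if there is none. Then

$$(\Phi-V^*)(s)=Y_s+\gamma(\Phi-V^*)(s'_s),$$

so $|\Phi-V^*|\le H\max_s|Y_s|$.

Since $|z|\le\kappa+\varphi_\kappa(z)$, we have $\mathbb E|Y_s|\le3\kappa$. By Markov's inequality, $\max_s|Y_s|\le3S\kappa/\zeta$ except with probability $\zeta$. Because $\gamma^{T_0}\le\zeta/(3SH)$, every probe then has $\gamma^\ell|\Phi(\bar s)-V^*(\bar s)|\le\kappa$.

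On that event, (3) shows that the record of a probe started at time $t$ differs from $V^*(s_t)$ by at most

$$\kappa+\Big|\sum_{i<\ell}\gamma^i\big(Z_{t+i}-\Delta(x_{t+i})\big)\Big|.$$

The weights $\gamma^i1\{i<\ell\}$ are predictable, and $\ell\le T_0+S$. Conditionally on $\mathcal F_t$ alone, the noise sum has expected magnitude at most $3\kappa$ by Lemma 3.1. The gap sum has expectation at most $(V^*-V^{\pi_0})(s_t)\le\kappa$. Hence the absolute value above exceeds $16\kappa$ with conditional probability at most $1/4$.

By the Azuma–Hoeffding inequality, this happens for at least $k/2$ probes from a given state with probability at most $e^{-k/8}\le\zeta$. Outside these $S+1$ failure events, every median satisfies $|\hat v-V^*(s)|\le17\kappa$, which makes its anchor valid. □

Next we prove approximate optimism. Call a group of $n$ samples from $x$ **quiet** if

$$|\operatorname{avg}Z|+\operatorname{avg}\big(|Z|1\{|Z|>\kappa\}\big)\le2\kappa/n+32\psi(x).$$

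In a quiet group, the right side bounds both $\operatorname{avg}\max\{Z,-\kappa\}$ and $-\operatorname{avg}\min\{Z,\kappa\}$.

**Lemma A.2.** *With probability at least $1-4M\zeta$, both of the following hold.*

1. *In every copy, fewer than $k/4$ groups fail to be quiet.*
2. *If all anchors are valid, then $D\ge-64\Psi$ on $\mathcal K$ in every epoch.*

*Proof.* Define

$$\phi(s)=64\,\mathbb E_s^{\pi^*}\sum_t\gamma^t\psi(x_t),\qquad w=\lambda\ln(1+\phi/\lambda).$$

Then $0\le w\le\phi\le64\Psi\le\lambda$. For $x=(s,\pi^*(s))$, the inequality $(1+u)^\gamma\le1+\gamma u$ gives

$$P_xe^{\gamma w/\lambda}\le1+\frac{\phi(s)-64\psi(x)}{\lambda}=e^{w(s)/\lambda}\Big(1-\frac{64\psi(x)}{\lambda+\phi(s)}\Big).$$

Taking logarithms,

$$\langle\gamma w\rangle_x+32\psi(x)\le w(s).\tag{7}$$

Call a group from $x$ **tame** if $\operatorname{avg}\gamma w(s')\le\langle\gamma w\rangle_x+3\lambda/n$. By (6), a group fails to be tame with probability at most $e^{-3}<1/8$.

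By Lemma 3.1, the left side in the definition of quiet has mean at most $\kappa/(4n)+4\psi(x)$. So a group fails to be quiet with probability at most $1/8$.

Apply Hoeffding's inequality to both properties in all $2M$ copies. Except with probability $4Me^{-k/32}\le4M\zeta$, each property fails for fewer than $k/4$ groups of each copy. This proves the first claim.

For the second, we show that every iterate $Q$ in a replanning satisfies $\max_aQ(s,a)\ge V^*(s)-w(s)$ on $\mathcal K$. This holds initially by validity. Suppose it holds for $Q$, and let $x=(s,\pi^*(s))$. If $x$ has no active level, then $\tilde BQ(x)=U(s)\ge V^*(s)$. Otherwise every target satisfies

$$y\ge V^*(s)+\min\{Z,\kappa\}-\gamma w(s').$$

For $s'\in\mathcal K$ this follows from the induction hypothesis, and for $s'\notin\mathcal K$ from validity.

By (7), a quiet and tame group has average target at least $V^*(s)-w(s)-(2\kappa+3\lambda)/n$. More than half the groups are both, so the median obeys the same bound. Adding $4\lambda/n$ and applying $\Pi_s$ gives $\tilde BQ(x)\ge V^*(s)-w(s)$. □

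The next lemma is the reason for keeping two copies. It turns separate leave-one-out bounds into an exponential tail bound for a sum, although each summand may depend on all the data.

**Lemma A.3.** *Let $X=(X_{b,i})$, for $b\in\{1,\dots,M\}$ and $i\in\{0,1\}$, have independent entries, with $X_{b,0}$ and $X_{b,1}$ identically distributed. For $\omega\in\{0,1\}^M$ write $X^\omega=(X_{b,\omega_b})_b$.*

*Let $\beta_1,\dots,\beta_M\ge0$ be functions of such a tuple. Suppose $\mathbb Ee^{\beta_b}\le\Gamma$ whenever argument $b$ has the law of $X_{b,0}$ and the other arguments are fixed arbitrarily. For $\zeta\in(0,1)$ and uniform $\omega$, define*

$$q_b(X)=\max\{q:\mathbb P_\omega(\beta_b(X^\omega)\ge q)\ge\zeta\},\qquad R=\lceil8\ln(1/\zeta)\rceil.$$

*Then for every $u>0$, with probability at least $1-e^{-u}$,*

$$\sum_bq_b(X)\le M\ln(2/\zeta)+4R(M\ln\Gamma+u).$$

*Proof.* Independently of $X$ and $\omega$, give each index an independent uniform color in $\{1,\dots,R\}$. Let $I$ be the set of indices of color 1. Write $\omega\oplus b$ for $\omega$ with bit $b$ flipped. For $b\in I$ define

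$$h_b=\ln\mathbb E\big[\exp\beta_b(X^{\omega\oplus b})\mid X,I,\omega_I\big]\ge0.$$

*Upper bound.* Condition on $I$, on $\omega_I$, and on all entries of $X$ except the entries $X_{b,1-\omega_b}$ with $b\in I$. These remaining entries are independent, and $h_b$ depends only on the one with index $b$. By hypothesis each $e^{h_b}$ has conditional mean at most $\Gamma$. Since $\Gamma\ge1$,

$$\mathbb E\exp\sum_{b\in I}h_b\le\Gamma^M.\tag{8}$$

*Lower bound.* Fix $X$ and $b$. There is a bit $i$ with $\mathbb P_\omega(\beta_b(X^\omega)\ge q_b\mid\omega_b=i)\ge\zeta$. Let $\mathcal E$ be the set of settings of the other bits for which $\beta_b\ge q_b$ when bit $b$ equals $i$. Let $\mu$ be uniform on all settings of the other bits, and let $\nu$ be uniform on $\mathcal E$. Then $\mathrm{KL}(\nu\|\mu)\le\ln(1/\zeta)$.

By subadditivity of entropy, the divergences of the marginals on the $R$ color classes sum to at most $\mathrm{KL}(\nu\|\mu)$. With $I'=I\setminus\{b\}$, symmetry of the colors gives

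$$\mathbb E\,\mathrm{KL}(\nu_{I'}\|\mu_{I'})\le1/8.$$

By Pinsker's and Jensen's inequalities, the total variation distance between $\nu_{I'}$ and $\mu_{I'}$ has mean at most $1/4$. The set $\{z:\nu_{I'}(z)<\mu_{I'}(z)/2\}$ has $\mu_{I'}$-measure at most twice that distance. Hence, with probability at least $1/2$ over $(I',\omega_{I'})$,

$$\mu(\mathcal E\mid\omega_{I'})=\mu(\mathcal E)\frac{\nu_{I'}(\omega_{I'})}{\mu_{I'}(\omega_{I'})}\ge\frac\zeta2.$$

Independently, with probability $1/(2R)$, we have $b\in I$ and $\omega_b=1-i$. When both events occur, $h_b\ge q_b-\ln(2/\zeta)$. Since $h_b\ge0$ always,

$$\mathbb E\big[1\{b\in I\}h_b\mid X\big]\ge\frac{q_b-\ln(2/\zeta)}{4R}.$$

Sum over $b$ and combine with (8) by Jensen's inequality:

$$\mathbb E\exp\Big(\frac1{4R}\sum_b\big(q_b-\ln(2/\zeta)\big)\Big)\le\Gamma^M.$$

Markov's inequality completes the proof. □

In a given epoch, define the **overfit** of an active batch $b=(x,j)$ by

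$$o_b=\sum_{\text{groups of the selected copy}}\Big(\frac n\lambda\big(\operatorname{avg}\xi(s')-\langle\xi\rangle_x\big)\Big)_+.$$

Set $o_b=0$ for inactive batches.

**Lemma A.4.** *With probability at least $1-(1+2M^2)\zeta$, the following holds. If all anchors are valid, there are numbers $q_b\ge0$ with $\sum_bq_b\le C_1SAL^3$ such that $o_b\le q_b$ for every batch in every epoch.*

*Proof.* A **schedule** is a nonempty ordered list of events that can start successive epochs. Each event is either "$x$ completes its next level" or "$s$ receives the valid anchor $U(s)$". Anchors are multiples of $\kappa$, so each state has at most 36 valid anchors. Hence there are at most $(38SA)^{2M}$ schedules.

Fix a schedule $\Sigma$ and a tuple $Y=(Y_b)$ containing one copy per batch. Each prefix of $\Sigma$ determines $\mathcal K$, the anchors and the active batches. Together with $Y$ it determines $\tilde B$, $\tilde Q$, $\xi$ and $o_b$. Let $\beta_b^\Sigma(Y)$ be the largest value of $o_b$ over the prefixes of $\Sigma$.

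*Leave-one-out bound.* Fix a prefix in which $b=(x,j)$ is active, and fix all entries of $Y$ except $Y_b$. For a grid value $z$, let $\tilde B^z$ be $\tilde B$ with coordinate $x$ replaced by the constant $z$. Its greatest fixed point $Q^z$ does not depend on $Y_b$.

We claim that $\tilde Q=Q^z$ for $z=\tilde Q(x)$. Indeed, $\tilde Q$ is a fixed point of $\tilde B^z$, so $Q^z\ge\tilde Q$. By monotonicity, $\tilde BQ^z(x)\ge\tilde B\tilde Q(x)=z=Q^z(x)$. At all other coordinates $\tilde BQ^z=Q^z$. Thus $Q^z\le\tilde BQ^z$, and (5) gives $Q^z\le\tilde Q$.

So $\xi$ always belongs to a list of $128N+1$ functions that does not depend on $Y_b$. For each function on the list, (6) and $e^{y_+}\le1+e^y$ show that the corresponding overfit has exponential moment at most $2^k$. Summing over the list and the prefixes, $\beta_b^\Sigma$ satisfies the hypothesis of Lemma A.3 with

$$\Gamma=2M(128N+1)2^k,\qquad \ln\Gamma=O(L).$$

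*All schedules.* Let $q_b^\Sigma(X)$ be the resulting quantiles. Apply Lemma A.3 with $u=2M\ln(38SA)+\ln(1/\zeta)$, and take a union bound. Except with probability $\zeta$, every schedule satisfies

$$\sum_bq_b^\Sigma(X)=O(ML^2)\le C_1SAL^3.$$

*The actual run.* Let $\Sigma_m$ be the list of events up to the start of epoch $m$. The table $X$, the list $\Sigma_m$ and the event that epoch $m$ occurs are jointly independent of $\omega^m$. Given them, if $\Sigma_m$ is a schedule, the definition of the quantile shows that

$$\beta_b^{\Sigma_m}(X^{\omega^m})>q_b^{\Sigma_m}(X)$$

has probability less than $\zeta$. A union bound over $m$ and $b$ costs $2M^2\zeta$.

Finally, let $\Sigma$ be the schedule of the whole run. Extending a schedule can only increase $\beta_b$, and hence $q_b$. In epoch $m$ we therefore have $o_b\le q_b^{\Sigma_m}(X)\le q_b^\Sigma(X)$. Take $q_b=q_b^\Sigma(X)$. □

We now bound the total overestimation along the run. Let $D_t,\xi_t$ be the functions in force at time $t$. At a greedy step put

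$$d_t=\Big(D_t(s_t)+\Delta(x_t)-\langle\xi_t\rangle_{x_t}-32\psi(x_t)\Big)_+,$$

and put $d_t=0$ during probes.

**Lemma A.5.** *On the events of Lemmas A.1, A.2 and A.4,*

$$\sum_t(d_t-C_2\epsilon_a/H)_+\le C_2\kappa SAL^3.$$

*Proof.* Consider a greedy step at $x=(s,a)$, so that $D(s)+\Delta(x)=\tilde Q(x)-Q^*(x)$. If $x$ has no active level, then $d_t\le2\lambda$. This occurs at most $2k$ times for each $x$.

Suppose instead that $b=(x,j)$ is active, with $n=2^j$. Every target satisfies

$$y-Q^*(x)\le\max\{Z,-\kappa\}+\xi(s').$$

For $s'\in\mathcal K$ the left side equals $Z+\xi(s')$. For $s'\notin\mathcal K$ it is at most $37\kappa\le\lambda-\kappa$.

Since $o_b\le q_b$, fewer than $k/4$ groups have $\operatorname{avg}\xi>\langle\xi\rangle_x+4\lambda q_b/(kn)$. Fewer than $k/4$ groups fail to be quiet. The median of the average targets is therefore at most

$$Q^*(x)+\langle\xi\rangle_x+32\psi(x)+\frac{2\kappa}{n}+\frac{4\lambda q_b}{kn}.$$

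The action is greedy, so Lemma A.2 gives $\tilde Q(x)\ge V^*(s)-64\kappa>U(s)-\lambda$. Thus $\tilde Q(x)$ is not the lowest grid point, and $\Pi_s$ raised its argument by at most $\eta\le\kappa/n$. Including the bonus,

$$d_t\le\frac\lambda n\Big(5+\frac{4q_b}{k}\Big).$$

If $j<J$, the batch stays active for at most $4kn$ greedy steps at $x$. These contribute at most $\lambda(20k+16q_b)$, and the sum over batches is $O(\kappa SAL^3)$.

If $j=J$, then $n\ge SAHL^2\kappa/\epsilon_a$ and $q_b/k\le C_1SAL^2$. Hence $d_t\le C_2\epsilon_a/H$ for a large enough $C_2$. □

The last supporting lemma is a discrete form of Khas'minskii's lemma.

**Lemma A.6.** *Let $\theta_t\ge0$ be adapted, with $\mathbb E_t\sum_{u\ge t}\theta_u\le K$ for all $t$. Then $\sum_t\theta_t\le2K\ln(4/\delta)$ with probability at least $1-\delta/2$.*

*Proof.* We have $(\sum_t\theta_t)^j\le j!\sum_{t_1\le\dots\le t_j}\theta_{t_1}\cdots\theta_{t_j}$. Summing out the indices from last to first, conditioning each time, bounds the expectation by $j!K^j$. Hence $\mathbb E\exp(\sum_t\theta_t/(2K))\le2$. Apply Markov's inequality. □

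**Proof of Lemma 5.3.** Every iteration of $\tilde B$ except the last lowers some entry by at least one grid step. There are thus at most $128NSA+1$ iterations, each costing $O(SAkN)$. This dominates the $O(S^3)$ cost of solving for $\Phi$. □

**Proof of Theorem 5.4.** Write $d'_t=(d_t-C_2\epsilon_a/H)_+$. Let $\tau$ be the first time $t$ at which one of the following holds:

- some anchor is invalid;
- $D_t<-64\Psi$ somewhere on $\mathcal K$;
- $\sum_{u\le t}d'_u>C_2\kappa SAL^3$.

This is a stopping time. By Lemmas A.1, A.2, A.4 and A.5,

$$\mathbb P(\tau<\infty)\le(S+2+4M+2M^2)\zeta\le9M^2\zeta=\frac{\delta\epsilon_a}{2H\kappa}.\tag{9}$$

*A potential.* Let $F(y)=e\lambda(e^{y/\lambda}-1)$. On $[-\lambda,\lambda]$ we have $1\le F'\le8$ and $|F|\le5\lambda$. Convexity gives $F(\gamma y)\le\gamma F(y)$ and $F(y)\ge ey$. Also $F(\langle\xi\rangle_x)=P_xF(\xi)$. Define

$$W_t=\begin{cases}F(D_t(s_t)),&t<\tau\text{ and step }t\text{ is greedy},\\ (V^{\pi_0}-V^*)(s_t),&t<\tau\text{ and step }t\text{ is in a probe},\\ 0,&t\ge\tau.\end{cases}$$

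Then $|W_t|\le5\lambda$, and

$$-W_t\le174\Psi+\kappa1\{\text{step }t\text{ is in a probe}\}.\tag{10}$$

Let $I_{t+1}$ indicate that a probe starts, a probe ends or an epoch starts between steps $t$ and $t+1$, or that $t+1=\tau$. Then $\sum_tI_t\le2Sk+2M+1$.

*One step.* At a greedy step $t<\tau$, the numbers $D_t(s_t)$, $D_t(s_t)+\Delta(x_t)$ and $\langle\xi_t\rangle_{x_t}$ lie in $[-\lambda,\lambda]$. The bounds on $F'$ and the definition of $d_t$ give

$$W_t+\Delta(x_t)\le F\big(D_t(s_t)+\Delta(x_t)\big)\le\mathbb E_tF(\xi_t(s_{t+1}))+256\psi(x_t)+8d_t.$$

If $I_{t+1}=0$, the next step is greedy and in the same epoch, so $F(\xi_t(s_{t+1}))\le\gamma W_{t+1}$. In all cases,

$$F(\xi_t(s_{t+1}))\le\gamma W_{t+1}+10\lambda I_{t+1}.$$

At a probe step $t<\tau$, the Bellman equation for $\pi_0$ gives

$$W_t+\Delta(x_t)=\gamma\,\mathbb E_t(V^{\pi_0}-V^*)(s_{t+1})\le\mathbb E_t[\gamma W_{t+1}+10\lambda I_{t+1}].$$

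Set $c_t=(10\lambda I_{t+1}+8d'_t)1\{t<\tau\}$. By the definition of $\tau$, we have $\sum_tc_t=O(\kappa SAL^3)$ on every run. Since $\Delta\le\kappa$, every $t$ satisfies

$$\Delta(x_t)\le\mathbb E_t[\gamma W_{t+1}+c_t]-W_t+256\psi(x_t)+\frac{8C_2\epsilon_a}{H}+\kappa1\{\tau\le t\}.$$

*Summation.* Substitute this into (4). The bounded terms $W$ telescope. With $\theta_t=\mathbb E_t\sum_i\gamma^ic_{t+i}$, we obtain

$$g_t\le-W_t+256\Psi+8C_2\epsilon_a+\theta_t+H\kappa\,\mathbb P(\tau<\infty\mid\mathcal F_t).$$

By (9) and Doob's maximal inequality, the last term is at most $\epsilon_a$ for all $t$, except with probability $\delta/2$. Moreover,

$$\mathbb E_t\sum_{u\ge t}\theta_u\le H\,\mathbb E_t\sum_{u\ge t}c_u=O(SAH\kappa L^3).$$

By Lemma A.6, $\sum_t\theta_t=O(SAH\kappa L^4)$ except with probability $\delta/2$. Outside these two failure events, (10) gives

$$g_t\le430\Psi+(8C_2+1)\epsilon_a+\epsilon_e(t),\qquad \epsilon_e(t)=\theta_t+\kappa1\{\text{step }t\text{ is in a probe}\}.$$

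By Lemma A.1, the probe steps contribute $O(SH\kappa L^2)$ to $\sum_t\epsilon_e(t)$. This proves the theorem. □

**Proof of Theorem 5.6.** We use a family of MDPs with parameters $\alpha\in[1/H,1]$, $q\in(0,1]$ and $z>0$, where $\alpha q\le1/H$.

*Construction.* There is a hub, where the run starts, and there are $n=S-1$ leaves. Independently of everything else, the next state is each leaf with probability $\alpha/n$ and the hub otherwise. The hub pays zero. Leaf $i$ has a secret action $a_i^\dagger$, chosen independently and uniformly. Every action at a leaf pays $-zq$, and the secret action adds a prize $z$ with probability $q$.

Then $V^*=0$, and each non-secret action at a leaf has gap $zq$. Put $Y=\alpha Hzq$. No policy loses more than $zq(1+\alpha H)\le2Y$, so $G\le2Y$ and $g_t\le2Y$. Also $\mathbb E|Z|^p\le2q(1-q)z^p$ at every state-action.

*Secrets are found slowly.* Couple the run with one in which leaf $i$ never pays a prize. That run is independent of $a_i^\dagger$, and the two agree until the first prize at $i$. So a prize occurs at $i$ before time $t$ with probability at most $t\alpha q/(nA)$. For $t\ge1$ the state $s_t$ is independent of the past, and hence

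$$\mathbb P(s_t=i,\ a_t=a_i^\dagger)\le\frac\alpha n\Big(\frac1A+\frac{t\alpha q}{nA}\Big).$$

Let $T=\lfloor nA/(8\alpha q)\rfloor$. Since $nA/(8\alpha q)\ge H/4\ge1$, we have $T\ge nA/(16\alpha q)\ge H/8$. For $1\le t\le2T$, the last display gives $\mathbb E\Delta(x_t)\ge\alpha zq/4$. By (4), for $1\le t\le T$,

$$\mathbb Eg_t\ge\frac Y4(1-\gamma^T)\ge\frac Y4(1-e^{-1/8})\ge\frac Y{40}.$$

The sum $\sum_{t=1}^Tg_t$ is at most $2TY$ and has mean at least $TY/40$. It is therefore at least $TY/80$ with probability at least $1/160$. By averaging, this also holds for some fixed choice of the secrets. If $\epsilon\le Y/160$, then on this event

$$\mathrm{TCE}(\epsilon)\ge\frac{TY}{160}\ge\frac{SAHz}{5120}.$$

*Parameters.* Let $z=\max\{\bar G/2,\ (v/(320\epsilon))^{1/(p-1)}\}$.

If $z=\bar G/2$, take $\alpha=1/H$ and $q=1$. Then $Z=0$, $Y=\bar G/2\ge160\epsilon$, and $G\le\bar G$.

Otherwise take $\alpha=1$ and $q=160\epsilon/(Hz)$, which is at most $1/H$ because $z\ge160\epsilon$. Then $Y=160\epsilon$, $G\le320\epsilon\le\bar G$, and $\mathbb E|Z|^p\le2qz^p=v/H$.

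In both cases the MDP belongs to the required class and the stated bound follows. □
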